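# A CRITICAL SMOOTHNESS EXPONENT FOR PROJECTION DYNAMICAL SYSTEMS WITH UNBOUNDED LEVEL SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the two gradient projection systems of Alber and Yao for convex minimization in uniformly convex and uniformly smooth Banach spaces, without their assumption of a bounded level set. For the system with generalized projection, every global trajectory is minimizing if the modulus of smoothness has power type $p\ge 4/3$. If $4/3<p<2$ and a minimizer exists, the error in the functional is $O(t^{4/p-3})$. Specially constructed norms on $\mathbb R^3$ show that neither the exponent $4/3$ nor the rate can be improved. For $p<6/5$, a non-minimizing trajectory exists even for the usual $l^p$ norm. The system with metric projection can have a non-minimizing trajectory in $l^p$ for every $p\in(1,\infty)$ other than $2$. In all the examples the minimum is attained.

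*Mathematics Subject Classification*: 34G20, 46B20, 90C25.

*Key words and phrases*: Duality mapping, Generalized projection, Metric projection, Modulus of smoothness, Minimizing trajectory, Lower bounds.

## 1. Introduction and Preliminaries

Throughout, $B$ is a real Banach space which is uniformly convex and uniformly smooth. We write $J:B\to B^*$ for the gradient of $\frac12\|\cdot\|^2$, that is, the normalized duality mapping, and $J^*=J^{-1}$. The moduli of convexity and smoothness are $\delta_B$ and $\rho_B$. We always have $1<p<\infty$ and $q=p/(p-1)$, and $c,C$ denote positive constants which may change from line to line.

For $p\le2$ we call $B$ *$p$-smooth* if $\rho_B(\tau)\le C\tau^p$. The spaces $l^p$, $L^p$ and $W^p_m$ (the last two over an open subset of $\mathbb R^n$) are $\min\{p,2\}$-smooth. If $B$ is $p$-smooth, then $\delta_{B^*}(\epsilon)\ge c\epsilon^q$, and the standard monotonicity estimate for $J^*$ ([11, Theorem 1]; see also [2, (1.3)]) takes the form
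$$\|Jz-Jx\|_*^q\le C\max\{\|x\|,\|z\|\}^{q-2}\langle Jz-Jx,z-x\rangle .\tag{1.1}$$

Let $G\subseteq B$ be nonempty, closed and convex. The metric projection $P_Gx$ is the point of $G$ nearest to $x$. The generalized projection $z=\pi_G\phi$ of $\phi\in B^*$, introduced by Alber [1], is the point of $G$ characterized by
$$\langle \phi-Jz,z-\xi\rangle\ge0,\qquad \forall\xi\in G.\tag{1.2}$$
In particular, $\pi_B=J^*$.

Let $f:B\to\mathbb R$ be convex, continuous and Gâteaux differentiable. Put $f^*=\inf_Gf$, and let $\mathcal N$ be the set of minimizers of $f$ on $G$. Alber and Yao [2] proposed the systems
$$\dot x+x=P_G\big(x-\alpha(t)J^*\nabla f(x)\big)\tag{1.3}$$
and
$$\dot x+x=\pi_G\big(Jx-\alpha(t)\nabla f(x)\big),\tag{1.4}$$
where $0<\alpha_1\le\alpha(t)\le\alpha_2$. A *trajectory* is a locally absolutely continuous curve $x:[t_0,\infty)\to G$ which satisfies the equation almost everywhere. It is *minimizing* if $f(x(t))\to f^*$.

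In a Hilbert space the two systems coincide. For constant $\alpha$, Lipschitz $\nabla f$ and $\mathcal N\ne\emptyset$, Antipin [3] (in $\mathbb R^n$) and Bolte [5] proved that trajectories converge weakly and that $f(x(t))-f^*=O(1/t)$. May [7] obtained $o(1/t)$ and treated variable $\alpha$. None of these results requires a bounded level set.

In Banach spaces, Theorems 2.2 and 2.7 of [2] show that trajectories are bounded and minimizing, provided that $\nabla f$ is bounded on bounded sets and
$$\{x\in G: f(x)\le f(x(t_0))\}\ \text{ is bounded.}\tag{1.5}$$
The rates given there for $L^p$ are $O(t^{-(p-1)/(3-p)})$ if $p\le2$ and $O(t^{-1/(p-1)})$ if $p\ge2$. Condition (1.5) is restrictive. For example, it fails for unconstrained least squares with a compact operator on an infinite-dimensional space. We ask when it can be removed.

We know of no earlier answer for (1.3) or (1.4) outside Hilbert spaces. Richtárik and Qian [9] prove convergence of values without bounded level sets for a different, discrete method, and their result holds in every finite-dimensional norm. Bolte and Pauwels [6] use convex interpolation to construct bounded orbits of mirror descent and other methods which do not converge. In our examples the orbits are unbounded, and the values of $f$ themselves can have the wrong limit.

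Section 2 shows that (1.4) is minimizing in every $4/3$-smooth space with no boundedness assumptions. It also gives the rate $O(t^{4/p-3})$ in $p$-smooth spaces when $4/3<p<2$ and $\mathcal N\neq\emptyset$. Section 3 contains the main result: both statements are best possible in the class of $p$-smooth spaces, already in dimension three, without constraints and with Lipschitz $\nabla f$. For the classical spaces we obtain a counterexample when $p<6/5$, and we leave the range $6/5\le p<4/3$ open there. Section 4 shows that for (1.3) condition (1.5) cannot be removed in $l^p$, $L^p$ or $W^p_m$ for any $p\ne2$.

Examples in $l^p$, or in its three-dimensional version $l^p_3$, carry over to all three classes of spaces as follows. Choose disjointly supported unit vectors $e_j$, and put $\iota a=\sum a_je_j$ and $\Pi x=(\langle Je_j,x\rangle)_j$. Then $\iota$ is an isometry, $\Pi\iota=I$, and $\|\Pi\|=1$ by Hölder's inequality. Hence $J\iota=\Pi^*J$. Thus $\iota$ maps trajectories of (1.3) for $(f,G)$ to those for $(f\circ\Pi,\iota G)$. It also maps unconstrained trajectories of (1.4) for $f$ to those for $f\circ\Pi$.

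## 2. Upper Estimates for the System with Generalized Projection

**Theorem 2.1.** *Let $B$ be $p$-smooth with $4/3\le p\le2$, and let $x(t)$ be a trajectory of (1.4). Then:*

(i) *$x(t)$ is minimizing, whether or not $\mathcal N$ is empty;*

(ii) *if $\mathcal N\ne\emptyset$ and $4/3<p<2$, then*
$$f(x(t))-f^*=O(t^{4/p-3}),\qquad \|x(t)\|=O(t^{2/p-1});\tag{2.1}$$

(iii) *if $\mathcal N\neq\emptyset$ and $p=2$, then $f(x(t))-f^*=O(t^{-1}\log t)$.*

*Proof.* We may take $t_0=1$. Put
$$F=f(x),\quad g=\nabla f(x),\quad z=x+\dot x,\quad w=Jz-Jx,\quad e=\langle w,\dot x\rangle .$$
By (1.2), $\langle\alpha g+w,z-\xi\rangle\le0$ for all $\xi\in G$. The choice $\xi=x$ gives
$$(\|z\|-\|x\|)^2\le e\le-\alpha\dot F,\tag{2.2}$$
so $F$ is nonincreasing.

Fix $\xi\in G$ with $f(\xi)\le\inf F$, and let $\Delta=F-f(\xi)$. (If there is no such $\xi$, there is nothing to prove.) By convexity,
$$\alpha\Delta\le\alpha\langle g,x-\xi\rangle\le-\alpha\dot F+\langle w,\xi\rangle-\langle w,z\rangle .$$
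Moreover, $\langle w,z\rangle-\langle Jx,\dot x\rangle=\|z\|^2-2\langle Jx,z\rangle+\|x\|^2\ge0$. Therefore
$$\alpha_1\Delta+\frac12\frac{d}{dt}\|x\|^2\le-\alpha_2\dot F+\|\xi\|\,\|w\|_* .\tag{2.3}$$
From (1.1), (2.2) and $e^{1/2}\le e^{1/q}+e$ we get
$$\|w\|_*\le C(\|x\|+e^{1/2})^{1-2/q}e^{1/q}\le C(1+\|x\|)^{1-2/q}e^{1/q}+Ce .$$
Define
$$M(T)=1+\max_{[1,T]}\|x\|^2+\int_1^T\Delta\,dt,\qquad E(T)=\int_1^Tte\,dt .$$
Both $\dot F$ and $e$ are integrable on $[1,\infty)$. Integrating (2.3) and applying Hölder's inequality, we obtain
$$M\le C+CM^{1/2-1/q}E^{1/q}\Big(\int_1^Tt^{1-p}dt\Big)^{1/p}.\tag{2.4}$$
Integration by parts in (2.2) gives $E\le CM$. Hence
$$M\le C+C\Big(\int_1^Tt^{1-p}dt\Big)^{2/p}.$$
Since $(T-1)\Delta(T)\le M(T)$, taking $\xi\in\mathcal N$ proves (ii) and (iii).

For (i) we may assume $p=4/3$, so that $q=4$. Since $e$ is integrable, $E(T)=o(T)$. Now (2.4) gives $M^{3/4}\le C+o(T^{1/4})T^{1/2}$, that is, $M=o(T)$. Thus $\Delta\to0$, and no $\xi\in G$ satisfies $f(\xi)<\inf F$. ∎

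**Remark 2.2.** In $L^p$ with $p>3/2$, $p\neq 2$, these rates are faster than those obtained in [2] under (1.5). If $0\in\mathcal N$, then (2.3) with $\xi=0$ gives a bounded trajectory and the rate $O(1/t)$ in every $B$.

## 3. Lower Estimates for the System with Generalized Projection

In this section $G=B$ and $\alpha\equiv1$, so that (1.4) reads
$$J(x+\dot x)-Jx=-\nabla f(x).\tag{3.1}$$
If $J$ oscillates on the scale of the vector $\dot x$, the left-hand side of (3.1) can be very different from $dJx/dt$, even on average. We use this to make one coordinate oscillate about zero although the gradient always pushes it in the same direction.

We first construct a curve and then a functional which fits it. The following lemma is a version for curves of smooth convex interpolation [4, 10].

**Lemma 3.1.** *Let $x,g:[t_0,\infty)\to H$ be $C^1$ curves in a Hilbert space, with $g$ bounded, and let $u=x-g$. Let $F\ge0$ satisfy $\dot F=\langle g,\dot u\rangle$, and let $\xi\in H$. Suppose that for all $s,t\ge t_0$,*
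$$(s-t)\langle g(s)-g(t),\dot u(s)\rangle\ge0,\tag{3.2}$$
$$F(t)+\langle g(t),\xi-u(t)\rangle\le0.\tag{3.3}$$
*Then there is a convex $f\ge0$ on $H$ with bounded and Lipschitz gradient such that $f(\xi)=0$, $\nabla f(x(t))=g(t)$ and $f(x(t))\ge F(t)$.*

*Proof.* Put $\ell_t(y)=F(t)+\langle g(t),y-u(t)\rangle$ and $f_0=\max\{0,\sup_t\ell_t\}$. By (3.3), $f_0(\xi)=0$, so $f_0$ is finite, convex and Lipschitz. By (3.2),
$$F(s)-\ell_t(u(s))=\int_t^s\langle g(s')-g(t),\dot u(s')\rangle\,ds'\ge0 .$$
Hence $f_0(u(t))=F(t)$ and $g(t)\in\partial f_0(u(t))$. Let
$$f(x)=\min_y\{f_0(y)+\tfrac12|x-y|^2\}$$
be the Moreau envelope [8]. It is convex, and its gradient is bounded and $1$-Lipschitz. For $x=x(t)$ the minimum is attained at $y=u(t)$. Thus $\nabla f(x(t))=g(t)$ and $f(x(t))=F(t)+\frac12|g(t)|^2$. ∎

**Theorem 3.2.** *Let $1<p<2$, $p\ne4/3$, and let $\omega(t)>0$ tend to zero as $t\to\infty$. There exist a uniformly convex $p$-smooth norm on $\mathbb R^3$, a convex $f$ with bounded and Lipschitz gradient which attains its minimum, and a trajectory of (3.1) with $\|x(t)\|\to\infty$, such that:*

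(i) *if $p<4/3$, then $f(x(t))\ge f^*+1$ for all $t$;*

(ii) *if $p>4/3$, then $f(x(t))-f^*\ge c\,t^{4/p-3}(\log t)^{-4}$ for all large $t$, and*
$$\limsup_{t\to\infty}\frac{f(x(t))-f^*}{\omega(t)\,t^{4/p-3}}=\limsup_{t\to\infty}\frac{\|x(t)\|}{\omega(t)\,t^{2/p-1}}=\infty .$$

*Proof.* We say that a positive smooth function $\phi$ has *index* $\gamma$ if
$$t^j\phi^{(j)}(t)/\phi(t)\to\gamma(\gamma-1)\cdots(\gamma-j+1)\quad\text{for all } j\ge1 .$$
Indices add under multiplication and scale under real powers. We write $\mathcal O(\phi)$ for a function which is $O(\phi)$ together with each of its derivatives. If $\phi$ has an index and $d=\mathcal O(1)$, then $\dot\phi=\mathcal O(\phi/t)$ and $\phi(t+d(t))/\phi(t)=1+\mathcal O(1/t)$.

*Step 1. The scales.* Choose $s_n\to\infty$ with $\omega(e^{s_n})\le32^{-n}$, and put
$$L(s)=\frac1{1+s^2}+\sum_{n\ge1}4^{-n}\operatorname{sech}\big(2^{-n}(s-s_n)\big),\qquad\lambda(t)=L(\log t).$$
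The function $L$ is integrable and tends to zero. Also $L^{(j)}/L\to0$ for $j\geq1$. Indeed, the $j$th derivative of the $n$th term is at most $C_j2^{-n}$ times that term in absolute value, and each fixed term is $o(s^{-2})$. So $\lambda$ has index $0$, and
$$\lambda(t)\ge(1+\log^2t)^{-1},\qquad\lambda(e^{s_n})\ge4^{-n}.\tag{3.4}$$
Define
$$\kappa=\lambda/t,\qquad\sigma=\kappa^{2/p},\qquad b(t)=-\int_t^\infty\kappa(s)\,ds,$$
$$r=\begin{cases}\kappa^{-2/q}&\text{in case (i)},\\ t\kappa^{2/q}&\text{in case (ii)},\end{cases}\qquad v=\dot r,\qquad m=r\kappa^{2/q}.$$
The index $\beta$ of $r$ is $2/q$ in case (i) and $1-2/q$ in case (ii). In both cases $0<\beta<1/2$; this is where the position of $p$ relative to $4/3$ is used.

We have $v\asymp r/t$ and $-\dot v\asymp r/t^2$. In case (i), $m=1$. In case (ii), $m=r^2/t=t^{4/p-3}\lambda^{4/q}\to0$. The function $m/v$ has index $1-2/q>0$, so it is eventually increasing.

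*Step 2. A periodic profile.* Let $\Lambda$ be smooth and even, with $\Lambda''>0$, $\Lambda'(Y)=Y$ for $|Y|\le1$, and $\Lambda(Y)=|Y|^p$ for $|Y|\ge2$. Such a function exists because $1<p2^{p-1}$. Let $\psi$ be smooth, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. For $0<a<1/2$ put $\eta(t)=a\sin t$, $k(t)=1-a\cos t$, and
$$\Theta(\tau,Y)=\Lambda(Y)+\psi(Y)\Big(-\frac a2Y^2\cos\tau+h_1(\tau)Y+h_0(\tau)\Big).$$
For $|Y|\le1$ we have $\Theta_Y=k(\tau)Y+h_1(\tau)$. We choose trigonometric polynomials $h_1,h_0$ so that
$$\begin{aligned}\Theta_Y(t+1,\eta+\dot\eta)-\Theta_Y(t,\eta)&\equiv c_1>0,\\ \Theta_\tau(t+1,\eta+\dot\eta)-\Theta_\tau(t,\eta)&\equiv c_0\in\mathbb R.\end{aligned}\tag{3.5}$$

This is possible because $h\mapsto h(\cdot+1)-h$ is invertible on trigonometric polynomials of mean zero. The polynomial $k(t+1)(\eta+\dot\eta)-k(t)\eta$ has mean
$$c_1=\tfrac12a^2(\sin1-\cos1)>0,$$
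and we choose $h_1$ to cancel its nonconstant part. We then choose $h_0'$, of mean zero, to do the same in the second identity. The polynomials $h_1,h_0$ have degree at most $3$ and coefficients $O(a)$. We fix $a$ so small that $\Theta_{YY}>0$ everywhere.

*Step 3. The norm.* Write points of $\mathbb R^3$ as $x=(X,y)\in\mathbb C\times\mathbb R$, with Euclidean norm $|x|$ and the Euclidean pairing. Fix $T$ with $b(T)>-1$ and $\kappa\le1$ on $[T,\infty)$. Let $\chi(\tau)\in[0,1]$ be smooth, equal to $0$ for $\tau\le T+1$ and to $1$ for $\tau\ge T+2$. Put $\tilde\Theta=\chi\Theta+(1-\chi)|Y|^p$. At the points
$$x=\pm\varrho\,\big(e^{ib(\tau)},\ \sigma(\tau)Y\big),\qquad \varrho>0,\quad\tau>T,\quad Y\in\mathbb R,\tag{3.6}$$
set $S(x)=\varrho^p\kappa(\tau)^2\tilde\Theta(\tau,Y)$. Elsewhere set $S(x)=|y|^p$. We claim that for small $\varepsilon>0$,
$$V(x)=|X|^p+\varepsilon S(x)$$
is the $p$th power of a norm with the required properties.

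The function $V$ is even and positively $p$-homogeneous. Since $\sigma^p=\kappa^2$, we have $S=|y|^p$ outside the set $\Omega=\{\tau\ge T+1,\ |Y|\le2\}$. Because $\sigma\to0$, the function $S$ is smooth wherever $X\neq0$ and $y\ne0$.

Consider a point of $\Omega$ with $|X|=1$ and $y\ne0$. There
$$|\nabla_X^j\tau|+|\nabla_X^jY|/|Y|\le C\kappa^{-j},\qquad j=1,2.$$
The functions $\tilde\Theta,\tilde\Theta_\tau,\tilde\Theta_{\tau\tau},\tilde\Theta_Y,\tilde\Theta_{\tau Y}$ are bounded on $\Omega$, and $c\le\tilde\Theta_{YY}\le C|Y|^{p-2}$. The chain rule gives
$$|\nabla S|\le C(\kappa+\kappa^{2/q}),\qquad|\nabla_X^2S|\le C,$$
$$|\nabla_XS_y|\le C\kappa/\sigma,\qquad S_{yy}=(\kappa/\sigma)^2\tilde\Theta_{YY}.$$
By the first bound and homogeneity, $\nabla S$ tends to zero at the line $\mathbb R\times\{0\}$, where $\Omega$ accumulates. Hence $S\in C^1(\mathbb R^3)$.

Since $(\kappa/\sigma)^2=\sigma^{p-2}\ge1$, the other bounds give $c\le S_{yy}\le C|y|^{p-2}$ and $|\nabla_XS_y|^2\le CS_{yy}$. The Hessian form of $V$ at a vector $(H,h)\in\mathbb C\times\mathbb R$ therefore lies between
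$$\big(p(p-1)-C\varepsilon\big)|H|^2+\tfrac\varepsilon2S_{yy}h^2\quad\text{and}\quad C\big(|H|^2+|y|^{p-2}h^2\big).$$
Fix $\varepsilon$ so that the first coefficient is positive, and let $V_0=|X|^p+\varepsilon|y|^p$. By homogeneity,
$$c\,\nabla^2|x|^p\le\nabla^2V\le C\,\nabla^2V_0\qquad(X\ne0,\ y\ne0)$$
on $\Omega$. The same holds outside $\Omega$, where $V=V_0$. All these functions are $C^1$, and a generic line meets $\{X=0\}\cup\{y=0\}$ in one point. Thus $V-c|x|^p$ and $CV_0-V$ are convex on $\mathbb R^3$.

The first fact shows that $V\ge c|x|^p$ and that $V$ is strongly convex on bounded sets. So $\|x\|=V(x)^{1/p}$ is a norm, and its modulus of convexity has power type $2$. The second fact, together with the inequality $|X+H|^p+|X-H|^p\le2|X|^p+2|H|^p$, gives
$$\|x+x'\|^p+\|x-x'\|^p\le2\|x\|^p+C\|x'\|^p .$$
Hence the norm is $p$-smooth.

Put $\mu=\varepsilon/p$, $A=(1+\varepsilon\kappa^2\Theta)^{2/p-1}$ and $\Xi=p\Theta-Y\Theta_Y$. At the points (3.6) with the plus sign and $\tau>T+2$, differentiation of $\frac12\varrho^2(1+\varepsilon\kappa^2\Theta)^{2/p}$ gives the components of $Jx$:
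$$J_X=AX\Big(1+\mu\kappa^2\Xi+i\mu\kappa\Theta_\tau+\frac{2i\mu}{p}\kappa'\Xi\Big),\qquad J_y=\mu A\varrho\,\kappa^{2/q}\Theta_Y .\tag{3.7}$$

*Step 4. The curve.* We look for a curve
$$x(t)=(X(t),y(t))=r(t)\big(e^{ib(t)},\ \sigma(t)Y(t)\big).$$
Let $\varrho^+,\tau^+,Y^+$ be the coordinates (3.6) of $x+\dot x$. Since $X+\dot X=X(1+v/r+i\kappa)$, we have $\varrho^+=r(1+\mathcal O(1/t))$ and
$$\int_0^{\tau^+-t}\frac{\kappa(t+s)}{\kappa(t)}\,ds=\frac1\kappa\arctan\frac{\kappa}{1+v/r}=1+\mathcal O(1/t).$$
The integrand is $1+\mathcal O(1/t)$ for $0\le s\le2$. The implicit function theorem gives $\tau^+=t+1+\mathcal O(1/t)$. Consequently,
$$Y^+=(1+\mathcal O(1/t))Y+(1+\mathcal O(1/t))\dot Y .$$
These two coefficients, as well as $\varrho^+$ and $\tau^+$, do not depend on the function $Y$.

We determine $Y$ from the linear differential equation
$$\varrho^+\kappa(\tau^+)^{2/q}\big(k(\tau^+)Y^++h_1(\tau^+)\big)-m\big(k(t)Y+h_1(t)\big)=c_1m.\tag{3.8}$$
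Divide by $m$ and subtract the first identity of (3.5). For $Z=Y-\eta$ the equation becomes
$$\dot Z=a_1Z+a_2,\qquad a_1=\frac{k(t)}{k(t+1)}-1+\mathcal O(1/t),\qquad a_2=\mathcal O(1/t).$$
The periodic part of $a_1$ has positive mean, because it is at least $\log k(t)-\log k(t+1)$, with strict inequality somewhere. Therefore
$$Z(t)=-\int_t^\infty\exp\Big(-\int_t^sa_1\Big)a_2(s)\,ds$$
is a solution, and $Z=O(1/t)$. Differentiating the equation gives $Z=\mathcal O(1/t)$. Thus
$$Y=\eta+\mathcal O(1/t),\qquad Y^+=\eta+\dot\eta+\mathcal O(1/t),$$
and both lie in $(-1,1)$ for large $t$.

Define $g=Jx-J(x+\dot x)$. Note that $A=1+\mathcal O(\kappa^2)$ at both points, and that $\kappa^2$ and $\kappa'$ are $\mathcal O(\kappa/t)$. From (3.5), (3.7) and (3.8) we obtain
$$g_X=-ve^{ib}-i(1+\mu c_0)\kappa X+\mathcal O(r\kappa/t),\qquad g_y=-\mu c_1m+\mathcal O(m\kappa^2).\tag{3.9}$$

*Step 5. The functional.* We verify the hypotheses of Lemma 3.1 for large $t_0$. The curve $g$ is bounded. Since $b\to0$ and $t\kappa\to0$, (3.9) gives, with complex terms $o(1)$,
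$$g_X=-v(1+o(1)),\qquad\dot g_X=-\dot v(1+o(1)),\qquad\dot u_X=v(1+o(1)).$$
Next, $m\dot y=O(mr\sigma)=O(r^2\kappa^2)=o(v^2)$. The product $m\dot g_y$ is $O(\kappa^2)$ in case (i) and $O(m^2/t)=O(mv^2)$ in case (ii). In both cases, therefore,
$$\dot u_y=o(v^2/m).$$

For large $s,t$, let $t_1=\min\{s,t\}$ and $\theta=\min\{1,|s-t|/t_1\}$. Then
$$|g_y(s)-g_y(t)|\le Cm(t_1)\theta,\qquad |v(s)-v(t)|\ge cv(t_1)\theta .$$
As $m/v$ is increasing, it follows that
$$|g_y(s)-g_y(t)|\le C\frac{m(s)}{v(s)}|v(s)-v(t)|.$$
Adding the contributions of the two components, we find
$$\langle g(s)-g(t),\dot u(s)\rangle=(1+o(1))\,v(s)\big(v(t)-v(s)\big)$$
uniformly as $t_1\to\infty$. Since $v$ is eventually decreasing, (3.2) holds.

Similarly, $\langle g,\dot u\rangle=-(1+o(1))v^2$. Because $\beta<1/2$, we have $\int_t^\infty v^2\asymp r^2/t\to0$. Put
$$F(t)=F_\infty-\int_t^\infty\langle g,\dot u\rangle\,ds,$$
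with $F_\infty=1$ in case (i) and $F_\infty=0$ in case (ii). Then $F\ge F_\infty$ and $F\asymp m$. Since $u_y$ is bounded, $\langle g,u\rangle=O(vr+m)=O(m)$. As $g_y\sim-\mu c_1m$, condition (3.3) holds for $\xi=(0,K)$ with $K$ large.

Lemma 3.1 now yields $f$ with $f^*=f(\xi)=0$ and $\nabla f(x(t))=g(t)$, which is (3.1). Finally, $f(x(t))\ge F(t)$ and $\|x(t)\|\sim r(t)$. This proves (i). Assertion (ii) follows from (3.4), the choice of $s_n$, and $4/q<2$. ∎

For smaller $p$ no special norm is needed, because the oscillation can be placed in the functional.

**Theorem 3.3.** *Let $1<p<6/5$, and let $B$ be $l_3^p$, $l^p$, $L^p$ or $W^p_m$. There exist a convex $f$ with bounded, locally Lipschitz gradient which attains its minimum, and a trajectory of (3.1), such that $f(x(t))\ge f^*+1$ for all $t$.*

*Proof.* It suffices to treat $l^p_3$. Put
$$Y_{1,2}=1\pm a\sin t+a^2h(t),\qquad\gamma_j=Y_j^{p-1}-(Y_j+\dot Y_j)^{p-1}.$$
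By Taylor's formula,
$$\gamma_1+\gamma_2=(p-1)a^2\big[(2-p)(\sin2t+\cos^2t)-2\dot h\big]+O(a^3).$$
Choose a trigonometric polynomial $h$ for which the bracket equals its mean $(2-p)/2$. Fix $a>0$ so small that $Y_j$, $Y_j+\dot Y_j$ and $\gamma_1+\gamma_2$ are all positive. The closed curve $\gamma=(\gamma_1,\gamma_2)$ then lies in an open disc with some centre $\zeta\in\mathbb R^2$ and radius $R<|\zeta|$.

Since $q>6$, we can choose $3/q<\beta<1/2$. Let
$$r=t^\beta,\qquad v=\dot r,\qquad d=r^{2-q},\qquad x(t)=(r,dY)\in\mathbb R\times\mathbb R^2 .$$
Then $(d/r)^p=r^{-q}$ and $r^{2-p}d^{p-1}=1$. At points with positive coordinates, $Jx=\|x\|^{2-p}(x_j^{p-1})_j$. Hence $g=Jx-J(x+\dot x)=(g_1,\bar g)$ satisfies
$$g_1=-v+\mathcal O(d/r),\qquad\bar g=\gamma+\mathcal O(1/t).$$
For large $t$ we can therefore write $\bar g=\zeta+RU/\sqrt{1+|U|^2}$ with $U=\mathcal O(1)$. Put $\nu=(1,U)/\sqrt{1+|U|^2}$. Define functions $n$, with values in $\mathbb R^3$, and $\varphi$ by
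$$n(r(t))=d\,(1,U-Y),\qquad\varphi'(r(t))=g_1-R\langle\nu,n'(r(t))\rangle .$$
With $|\cdot|$ the Euclidean norm, set
$$f_1(s,y)=\varphi(s)+\langle\zeta,y\rangle+R\,|(0,y)+n(s)| .$$
By construction, $\nabla f_1(x(t))=g(t)$.

At $s=r(t)$ we have $n'=\mathcal O(d/v)$, $n''=O(d/v^2)$ and $\varphi''=(1-\beta)/t+O(d/v^2)$. Here
$$d/v^2\asymp t^{2-\beta q}=o(1/t).$$
So $\varphi''\ge R|n''|$ on some half-line $[s_0,\infty)$. Extend $\varphi$ and $n$ to $s<s_0$ by their tangents. Then $\varphi+R\langle e,n\rangle$ is convex for every unit vector $e$, so $f_1$ is a supremum of convex functions. The first component of $n$ equals $s^{2-q}$ for $s\ge s_0$, and hence is positive everywhere. Thus $\nabla f_1$ exists and is locally Lipschitz. It is bounded because $\varphi'$ and $n'$ are.

Since $R<|\zeta|$, the function $f_1$ is unbounded below. On the other hand, $\frac d{dt}f_1(x(t))=O(v^2+d)=O(t^{2\beta-2})$ is integrable. After adding a constant, we may assume that $f_1(x(t))\ge2$ for all $t$. Finally, let
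$$f=\Psi\circ f_1,\qquad\Psi(s)=\int_0^s\min\{1,\max\{0,s'\}\}\,ds' .$$
Then $f$ is convex, $\min f=0$, $\nabla f(x(t))=g(t)$ and $f(x(t))\ge3/2$. ∎

**Remark 3.4.** The three-dimensional examples do not rely on nonuniqueness. In both, $B^*$ is $2$-smooth, so $J^*$ is Lipschitz, and $J$ is smooth near the curve. The trajectory is therefore the only one with its initial point.

**Remark 3.5.** For $l^p$, $L^p$ and $W^p_m$, Theorems 2.1 and 3.3 leave open whether all trajectories of (1.4) are minimizing when $6/5\le p<4/3$. By Theorem 3.2, a positive answer cannot follow from the power types of $\rho_B$ and $\delta_B$ alone.

## 4. A Counterexample for the System with Metric Projection

For the system (1.3) in the classical spaces, the failure begins as soon as $p\neq2$.

**Theorem 4.1.** *Let $p\ne2$, and let $B$ be $l^p$, $L^p$ or $W^p_m$. There exist a closed subspace $G$, a convex $f\ge0$ with $f(0)=0$ and with bounded and Lipschitz gradient, and a trajectory of (1.3) with $\alpha\equiv1$, such that $\inf_tf(x(t))>0$.*

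*Proof.* It suffices to treat $l^p$. Write its elements as sequences of pairs $(x_j^+,x_j^-)_{j\ge1}$, and let $G$ consist of those of the form $x_j^\pm=\pm y_j$. Then $P_G$ is linear and is given by $y_j=(x_j^+-x_j^-)/2$.

Let $\phi(a)=|a|^{q-1}\operatorname{sgn}a$. If $\nabla f(x)=g$ with $g_j^\pm=a_j\pm h_j$, then (1.3) becomes
$$\dot y_j=-\|g\|_q^{2-q}D(a_j,h_j),\qquad D(a,h)=\tfrac12\big(\phi(a+h)-\phi(a-h)\big).\tag{4.1}$$
For $h\ne0$ we have $D(a,h)/h\asymp(|a|+|h|)^{q-2}$. Thus the components $a_j$, which do not affect $f$ along $G$, control the speeds of the coordinates. We use them to slow down the coordinates in which $f$ would decrease quickly.

Take smooth functions $\chi,\theta:\mathbb R\to[0,1]$ as follows. The function $\chi$ is supported in $[0,3]$ and equals $1$ on $[1,2]$. The function $\theta$ equals $1$ on $(-\infty,-1]$ and $0$ on $[4,\infty)$, and $\theta'<0$ on $(-1,4)$. For an auxiliary time $s\ge1$ put
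$$H_j(s)=\chi(s-j-4)-j^{-2}\theta(s-j),\qquad h_j=2^{-j}H_j,$$
and
$$\begin{aligned}a_j&=j^{-3}\chi(s-j),&M(s)&=s^{-3(q-2)}&&\text{if }q>2,\\ a_j&=j^{-3}\big(\theta(s-j-8)-\chi(s-j)\big),&M(s)&=(2^{-s}s^{-2})^{q-2}&&\text{if }q<2.\end{aligned}$$
Let $\nu(s)=4^ss^2/M(s)$, and define $y_j$ by
$$y_j'=-\nu D(a_j,h_j),\qquad y_j(1)=0 .$$
These derivatives decay geometrically in $j$, locally uniformly in $s$. So we obtain a $C^1$ curve $x(s)$ in $G$.

Put $U_j=2^{-j}y_j$. Then $U_j'=0$ when $H_j=0$, in particular when $s-j\ge7$. Otherwise,
$$-U_j'/H_j\asymp4^{s-j}s^2(|a_j|+|h_j|)^{q-2}/M(s).$$
Call $j$ *active* at time $s$ if $0\le s-j\le3$. For active $j$ we have $-H_j\asymp s^{-2}$, and the last formula gives
$$0\le U_j'\le C,\qquad\text{with } U_j'\ge c\ \text{ if }1\le s-j\le2.\tag{4.2}$$
For inactive $j>s-7$, the factor $(|a_j|+|h_j|)^{q-2}$ is at most $2^{-j(q-2)}$ if $q>2$, and at most $j^3$ if $q<2$. Hence, with $\delta=|q-2|/2$,
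$$\sum_{j\text{ inactive}}|U_j'(s)|\le C2^{-\delta s}.\tag{4.3}$$
Integrating (4.3), we see that the total variation of $U_j$ over its inactive times tends to zero as $j\to\infty$. Together with (4.2), this gives a constant $c_2>0$ such that
$$|U_j|\le C\ \text{ for all } j,\qquad U_j(s)\ge c_2\ \text{ for large }j\text{ and }s\ge j+3.\tag{4.4}$$

Define the bounded operator $A:l^p\to l^2$ by $(Ax)_j^\pm=x_j^\pm/j$. We apply Lemma 3.1 in $l^2$, on a sufficiently remote half-line, with
$$\hat x=Ax,\qquad\hat g=(jg_j^\pm)_j,\qquad u=\hat x-\hat g,\qquad\xi=0 .$$
Since $g_j^\pm=0$ for $j\le s-12$, we have $|\hat g(s)|\to0$.

Let $\vartheta=\min\{1,|s-t|\}$. For every $j$ we have $|H_j(s)-H_j(t)|\le C\vartheta$. If $j$ is active at time $s$, then
$$\operatorname{sgn}(s-t)\big(H_j(s)-H_j(t)\big)\ge cs^{-2}\vartheta .$$
Only indices with $-1\le s-j\le12$ contribute to $\hat g'(s)$. For these, $\hat g_j^\pm$ and its derivative are $O(s^{-2})$ at all times. Therefore, by (4.2) and (4.3),
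$$\begin{aligned}\operatorname{sgn}(s-t)\langle\hat g(s)-\hat g(t),u'(s)\rangle&\ge2\operatorname{sgn}(s-t)\sum_j\big(H_j(s)-H_j(t)\big)U_j'(s)-Cs^{-4}\vartheta\\&\ge\big(cs^{-2}-C2^{-\delta s}-Cs^{-4}\big)\vartheta .\end{aligned}$$
This is nonnegative for large $s$, which proves (3.2).

The same estimates give $\langle\hat g,u'\rangle=O(s^{-2})$. So this function has a primitive $F$ with $F(s)\to c_2$. By (4.4),
$$\langle\hat g,u\rangle=2\sum_j\chi(s-j-4)U_j+O(1/s)-|\hat g|^2\ge2c_2-o(1).$$
Thus $F\ge c_2/2$ and (3.3) hold for large $s$. Let $\hat f$ be the functional given by the lemma, and put $f=\hat f\circ A$. Then $f\ge0$, $f(0)=0$, $\nabla f(x(s))=g(s)$ and $f(x(s))\ge c_2/2$.

It remains to change time by $dt/ds=\nu(s)\|g(s)\|_q^{q-2}$. Since $cs^{-3}\le\|g(s)\|_q\le C$ and $\nu$ grows exponentially, $t\to\infty$ as $s\to\infty$. In the new time the curve satisfies (4.1), so it is a trajectory of (1.3). ∎

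**Remark 4.2.** In this example $0\in\mathcal N$. By Remark 2.2, every trajectory of (1.4) for the same $f$ and $G$ is bounded and satisfies $f(x(t))=O(1/t)$. Hence the two systems, which obey the same estimates in [2] under (1.5), can behave differently on the same problem once (1.5) is removed.

## References

1. Ya. I. Alber, Metric and generalized projection operators in Banach spaces: properties and applications, in: *Theory and Applications of Nonlinear Operators of Accretive and Monotone Type* (A. Kartsatos, Ed.), Marcel Dekker, New York, 1996, 15–50.

2. Ya. I. Alber and J.-C. Yao, On the projection dynamical systems in Banach spaces, *Taiwanese J. Math.*, **11** (2007), 819–847.

3. A. S. Antipin, Minimization of convex functions on convex sets by means of differential equations, *Differential Equations*, **30** (1994), 1365–1375.

4. D. Azagra and C. Mudarra, An extension theorem for convex functions of class $C^{1,1}$ on Hilbert spaces, *J. Math. Anal. Appl.*, **446** (2017), 1167–1182.

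5. J. Bolte, Continuous gradient projection method in Hilbert spaces, *J. Optim. Theory Appl.*, **119** (2003), 235–259.

6. J. Bolte and E. Pauwels, Curiosities and counterexamples in smooth convex optimization, *Math. Program.*, **195** (2022), 553–603.

7. R. May, On the convergence of the continuous gradient projection method, arXiv:1808.07705, 2018.

8. J.-J. Moreau, Proximité et dualité dans un espace hilbertien, *Bull. Soc. Math. France*, **93** (1965), 273–299.

9. P. Richtárik and X. Qian, Broximal gradient descent in general norms: convergence without Fejér monotonicity, arXiv:2611.24645, 2026.

10. A. B. Taylor, J. M. Hendrickx and F. Glineur, Smooth strongly convex interpolation and exact worst-case performance of first-order methods, *Math. Program.*, **161** (2017), 307–345.

11. Z.-B. Xu and G. F. Roach, Characteristic inequalities of uniformly convex and uniformly smooth Banach spaces, *J. Math. Anal. Appl.*, **157** (1991), 189–210.
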